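\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\def\Re{\mathop{\rm Re}}
\def\Im{\mathop{\rm Im}}
\def\Tr{{\rm Tr}}
\def\ad{\mathop{\rm ad}}
\def\rT{{\rm T}}
\def\re{{\rm e}}
\def\rd{{\rm d}}
\def\d{\partial}
\def\bE{{\bf E}}
\def\mR{{\mathbb R}}
\def\mC{{\mathbb C}}
\def\cO{{\mathcal O}}
\def\cS{{\mathcal S}}
\def\cG{{\mathcal G}}
\def\cV{{\mathcal V}}
\def\cD{{\mathcal D}}
\def\cP{{\mathcal P}}
\def\fa{{\mathfrak a}}
\def\fq{{\mathfrak q}}
\def\fp{{\mathfrak p}}
\def\fk{{\mathfrak k}}
\def\fj{{\mathfrak j}}
\def\fg{{\mathfrak g}}
\def\fu{{\mathfrak u}}
\def\bra{\langle}
\def\ket{\rangle}
\def\eps{\epsilon}

\begin{document}
\title{\bf Among Quantum States with Finite Moments, Only Gaussian States Make Quadratic Approximation of All Hamiltonians Unbiased}
\author{Claude}
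\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract}
{\small A nonlinear quantum system can be linearized in a reference state by a mean square fit of either its Hamiltonian or the right-hand side of its Heisenberg equation. This paper determines the states in which the two methods agree. We consider pure or mixed states of finitely many bosonic modes with finite moments of all orders. It is proved that the optimal quadratic approximation reproduces the mean drift of every Hamiltonian if and only if the state is Gaussian, and that this is also the exact condition for the two methods to agree on every Hamiltonian. Equivalently, in a non-Gaussian state of this class, observables of degree at most two fail to attain the quantum Fisher information for all displacement directions outside a proper subspace. The proof studies a Lie algebra of non-self-adjoint quadratic operators associated with the state. Examples show that the characterization fails if one direction is omitted, if cubic approximations are allowed, or if only Hamiltonians of bounded degree are tested.}

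\section{Introduction}

Stochastic linearization replaces a nonlinear system with a linear one that is closest to it on average over a reference distribution. In the force-based version \cite{B,C}, the object being fitted is the drift. In the energy-based version \cite{ZEZ}, it is the potential. Vladimirov and Petersen \cite{VP} formulated both problems for quantum systems with canonically commuting variables. They observed that the first involves a weight matrix with no evident choice, and developed the second. Their formula for the best quadratic approximation of a Hamiltonian applies to a general reference state under a nondegeneracy condition, and is then specialized to Gaussian states.

One might expect to improve this linearization by taking a more accurate, non-Gaussian reference state, ideally the actual state of the system. However, the Hamiltonian enters the dynamics through commutators, and a good fit of an operator need not fit its commutators even on average. This suggests the question studied here. \emph{In which reference states does the best quadratic approximation of every Hamiltonian give the correct mean drift, and in which states do the two linearizations coincide?}

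We prove that, for any finite number of modes and among states with all moments finite, the answer to both parts is the class of Gaussian states. In these states the weight matrix is immaterial. In every other state of the class, the energy-based method is biased for some Hamiltonian, and no choice of the weight reconciles the two methods.

The question turns out to be one of quantum estimation theory. Unbiasedness means that the symmetric logarithmic derivatives (SLDs) of the state with respect to displacements are polynomials of degree at most two. It has long been known that \emph{linear} SLDs characterize Gaussian states \cite[Section 5.6]{H}. The recent paper \cite{MR} introduces a metrological rank for displacement sensing and shows that a pure state has rank one exactly when it is Gaussian. At degree two, Monras \cite{M} found that Gaussian models have quadratic SLDs, and Gandar and Rubio \cite{GR} give a criterion for polynomial solutions of the SLD equation when the state is assumed Gaussian and faithful. Gessner, Smerzi and Pezz\`e \cite{GSP} introduced a hierarchy of sensitivities, indexed by the degree of the measured observable, and showed that Fock states require degree three. Our theorem says that \emph{no} non-Gaussian state with finite moments, pure or mixed, is exhausted by degree two in all directions. To our knowledge, this has not been established before.

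The classical counterpart is elementary: a smooth positive density with a quadratic logarithmic gradient is the exponential of a cubic polynomial, and integrability removes the cubic terms. In the quantum case, the SLD equations form a second-order system for the Wigner function, which has non-Gaussian, rapidly decreasing solutions of unit integral. Positivity of the density operator must therefore be used. We do so through a Lie algebra generated by the SLD equations, whose hyperbolic, elliptic and nilpotent parts are treated by three different arguments.

Section~\ref{sec:two} sets up the two linearization problems, and Section~\ref{sec:bias} relates the bias to the Fisher information. The main theorem is stated in Section~\ref{sec:main}, and its principal implication is proved in Section~\ref{sec:lie}. Section~\ref{sec:ex} contains the examples, and Section~\ref{sec:conc} closes the main text. Four lemmas are proved in the Appendices.

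\section{Energy-based and force-based linearization}\label{sec:two}

Let $x=(x_j)_{1\le j\le n}$, with $n=2\nu$, be a vector of observables satisfying the canonical commutation relations (CCRs)
\begin{equation}
[x,x^\rT]=i\Theta,\qquad \det\Theta\ne0.
\end{equation}
We use the Schr\"odinger representation on $L^2(\mR^\nu)$, so that $x$ is a nonsingular real linear transform of the positions $q_j$ and momenta $p_j$. Put $\fa_j:=(q_j+ip_j)/\sqrt2$ and $N:=\sum_j\fa_j^\dagger\fa_j$.

A density operator $\rho$, with expectation $\bE A:=\Tr(\rho A)$, is called \emph{regular} if all its moments are finite, that is, $\bE N^k<\infty$ for all $k$. Its integral kernel is then a Schwartz function. After a displacement, we may assume that $\bE x=0$. The quantum covariance matrix is
$$
S:=\bE(xx^\rT)=\Sigma+i\Theta/2\succcurlyeq0,
$$
and its real part $\Sigma$ is positive definite because $\Theta$ is nonsingular. The state is \emph{Gaussian} if $\chi(u):=\bE\re^{iu^\rT x}$ equals $\re^{-u^\rT\Sigma u/2}$ for all $u\in\mR^n$.

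By a \emph{Hamiltonian} we mean an element of the real space $\cO$ of symmetric operators that map the Schwartz space $\cS$ into itself. This space contains the symmetric polynomials in $x$ and the operators $\cos(u^\rT x)$, $\sin(u^\rT x)$. Its elements are continuous on $\cS$ by the closed graph theorem. Hence, for regular $\rho$, the traces below converge and their factors can be permuted cyclically. We equip $\cO$ with the semi-inner product
$$
\bra H,H'\ket_\rho:=\Re\bE(HH'),\qquad \|H\|_\rho^2=\bE(H^2).
$$
Let $\cO_2$ consist of the \emph{quadratic} Hamiltonians $h=\alpha+\beta^\rT x+x^\rT Rx/2$, with real coefficients and symmetric $R$. The two problems of \cite{VP} are
\begin{gather}
\label{energy}
\|H-h\|_\rho^2\longrightarrow\min,\qquad h\in\cO_2,\\
\label{force}
\bE(\Delta^\rT F\Delta)\longrightarrow\min,\qquad \Delta:=i[H-h,x],\quad h\in\cO_2,
\end{gather}
where the weight $F$ is a complex positive definite Hermitian matrix. A solution of (\ref{energy}) is an orthogonal projection of $H$ onto $\cO_2$ and is denoted by $H_\diamond$. It is unique up to a term of zero seminorm.

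For the open systems of \cite{VP}, the drift is $i[H,x]$ plus a linear term due to the bath, which the linearization leaves intact. Therefore, even if $\rho$ is the actual state, replacing $H$ with $H_\diamond$ changes the time derivative of the mean vector by the negative of
\begin{equation}
\label{bias}
\bE\, i[H-H_\diamond,x].
\end{equation}
We call (\ref{bias}) the \emph{bias} of the linearization.

\section{The bias and the quantum Fisher information}\label{sec:bias}

For $\gamma\in\mR^n$, put $G:=\gamma^\rT x$ and
$$
\lambda_\gamma(H):=\bE\,i[H,G],\qquad |\lambda_\gamma(H)|\le2\|G\|_\rho\|H\|_\rho .
$$
This bound shows that (\ref{bias}) does not depend on the choice of $H_\diamond$. Define
\begin{equation}
I(\gamma):=\sup_{H\in\cO,\ \|H\|_\rho\le1}\lambda_\gamma(H)^2,\qquad
I_2(\gamma):=\sup_{h\in\cO_2,\ \|h\|_\rho\le1}\lambda_\gamma(h)^2 .
\end{equation}
Here, $I(\gamma)$ is the quantum Fisher information of the displaced states $\re^{-itG}\rho\re^{itG}$, and $I_2(\gamma)$ is the second-order sensitivity of \cite{GSP}.

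\begin{lemma}\label{lem:gap}
Suppose $\rho$ is regular. Then, for every $\gamma\in\mR^n$,
\begin{equation}
\label{gap}
\sup\big\{\lambda_\gamma(H-H_\diamond)^2:\ H\in\cO,\ \|H-H_\diamond\|_\rho\le1\big\}=I(\gamma)-I_2(\gamma).
\end{equation}
This quantity vanishes if and only if there exists $L\in\cO_2$ such that
\begin{equation}
\label{SLD}
(L+iG)\rho+\rho(L-iG)=0 .
\end{equation}
\end{lemma}
\begin{proof}
The squared norm of $\lambda_\gamma$ is the sum of the squared norms of its restrictions to $\cO_2$ and to the orthogonal complement of $\cO_2$, which gives (\ref{gap}). For any $L\in\cO_2$ and $H\in\cO$, the left-hand side $\delta$ of (\ref{SLD}) satisfies
\begin{equation}
\label{weak}
\Tr(\delta H)=\lambda_\gamma(H)+2\bra L,H\ket_\rho .
\end{equation}
If $\delta=0$, then $\lambda_\gamma$ vanishes on the orthogonal complement of $\cO_2$. Conversely, choose $L$ so that (\ref{weak}) vanishes on $\cO_2$. Then
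\begin{equation}
\label{defect}
\Tr(\delta H)=\lambda_\gamma(H-H_\diamond),\qquad H\in\cO .
\end{equation}
If this is always zero, then $\delta=0$, because the Weyl operators $\re^{iu^\rT x}$ separate trace class operators.
\end{proof}

Equation (\ref{SLD}) says that $2L$ is an SLD of the displaced family. The directions $\gamma$ for which it has a solution $L\in\cO_2$ form a subspace of $\mR^n$, denoted by $\cV(\rho)$.

\section{Characterization of Gaussian reference states}\label{sec:main}

\begin{theorem}\label{th:main}
For a regular state $\rho$, the following are equivalent.
\begin{itemize}
\item[(a)] The state is Gaussian.
\item[(b)] For every $H\in\cO$, some $h\in\cO_2$ solves (\ref{energy}) and also solves (\ref{force}) for all weights $F$.
\item[(c)] There is a weight $F$ such that, for every $H\in\cO$, the problems (\ref{energy}) and (\ref{force}) have a common solution.
\item[(d)] The bias (\ref{bias}) vanishes for every $H\in\cO$.
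\item[(e)] $I_2(\gamma)=I(\gamma)$ for all $\gamma\in\mR^n$.
\item[(f)] Every displacement has a quadratic SLD, that is, $\cV(\rho)=\mR^n$.
\end{itemize}
If, for each $u\in\mR^n$, there is $\eps>0$ with $\bE\re^{\eps|u^\rT x|}<\infty$, then the equivalence also holds with $H$ in (b)--(d) restricted to polynomials.
\end{theorem}

Thus, for a non-Gaussian regular state, (\ref{gap}) is strictly positive for all $\gamma$ outside the proper subspace $\cV(\rho)$. By (\ref{defect}), a nonzero bias is then exhibited by a Hamiltonian of the form $\cos(u^\rT x)$ or $\sin(u^\rT x)$. The substance of the theorem is the implication (f)$\Rightarrow$(a), which is proved in the next section. The rest is routine.

\begin{proof}[Proof of the other assertions]
The entries of $\nabla H:=\Theta^{-1}i[H,x]$ define commuting derivations $\d_j$ with $\d_jx_k=\delta_{jk}$. In a Gaussian state, we have the integration by parts formula
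\begin{equation}
\label{Stein}
\bE(xH)=S\,\bE\nabla H .
\end{equation}
For $H=\re^{iu^\rT x}$, it follows from $\nabla\chi=-\Sigma u\chi$ and the CCRs. It extends to all complex combinations of Hamiltonians by the separation property used in Lemma~\ref{lem:gap}. Choose $h\in\cO_2$ so that $r:=H-h$ satisfies $\bE r=0$, $\bE\nabla r=0$, $\bE\nabla^2r=0$. Applying (\ref{Stein}) to $r$, $\d_kr$ and $x_kr$ in turn gives
$$
\bE(x_jr)=\bE(x_j\d_kr)=\bE(x_jx_kr)=0 .
$$
Hence, $h$ solves (\ref{energy}). Moreover, the product of an entry of $\Delta=\Theta\nabla r$ with an affine function of $x$, in either order, has zero mean. Changing $h$ adds a vector $\Delta'$ of real affine functions to $\Delta$, and so increases the cost (\ref{force}) by $\bE(\Delta'^\rT F\Delta')\ge0$. This proves (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is trivial.

Varying the linear part of $h$ shifts $\Delta$ by an arbitrary real vector. Thus, a solution of (\ref{force}) satisfies $(\Re F)\bE\Delta=0$, and (c)$\Rightarrow$(d) follows from $\Re F\succ0$. Lemma~\ref{lem:gap} shows that (d), (e), (f) are equivalent.

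Finally, suppose the exponential moments exist and (d) holds for polynomials. Let $\delta$ be as in (\ref{defect}), and let $\Pi_u$ be the spectral measure of $u^\rT x$. By the Cauchy--Schwarz inequality, the measure $\Tr(\delta\Pi_u(\cdot))$ has a square integrable density with respect to $\bE\Pi_u(\cdot)$. It therefore has an exponential moment. All its power moments vanish by (\ref{defect}), so it is zero. Hence, $\delta=0$ and (f) holds.
\end{proof}

\section{Quadratic symmetries of the reference state}\label{sec:lie}

Throughout this section and the Appendices, $\rho$ is regular and satisfies (f). Consider the real space $\fq$ of operators
\begin{equation}
\label{A}
A=x^\rT R_Ax/2+(\ell_A+ia_A)^\rT x+c_A,
\end{equation}
where $R_A$ is real symmetric, $\ell_A,a_A\in\mR^n$ and $c_A\in\mC$. The symmetric part of $A$ is $L_A:=(A+A^\dagger)/2\in\cO_2$. Put
$$
X_A:=-R_A\Theta,\qquad b_A:=-\Theta\ell_A .
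$$
The matrix $X_A$ is Hamiltonian, that is, $X_A^\rT\Theta+\Theta X_A=0$. The CCRs give $i[x^\rT R_Ax/2,u^\rT x]=(X_Au)^\rT x$. Hence, $\fq$ is a real Lie algebra under $[A,B]_*:=i[A,B]$, and $K=[A,B]_*$ satisfies
\begin{equation}
\label{cocycle}
X_K=[X_A,X_B],\qquad a_K=X_Aa_B-X_Ba_A,\qquad b_K=X_B^\rT b_A-X_A^\rT b_B .
\end{equation}
We write $\ad A:=[A,\cdot]_*$ and introduce the subspaces
\begin{gather*}
\fp:=\{A\in\fq:A\rho=-\rho A^\dagger\},\qquad
\fk:=\{A\in\fq:A\rho=\rho A^\dagger\},\\
\fj:=\fp\cap\fk=\{A\in\fq:A\rho=0\}.
\end{gather*}
Moving $\rho$ through a commutator shows that
\begin{equation}
\label{graded}
[\fp,\fp]_*\subset\fk,\qquad[\fk,\fp]_*\subset\fp,\qquad[\fk,\fk]_*\subset\fk .
\end{equation}
Thus, $\fg:=\fp+[\fp,\fp]_*$ is a Lie algebra. The subspace $\fj$ is an ideal in $\fg$, since $[A,B]\rho=\mp B\rho A^\dagger=0$ whenever $A\rho=\pm\rho A^\dagger$ and $B\rho=0$. Condition (f) says that the map $A\mapsto a_A$ takes $\fp$ onto $\mR^n$.

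\begin{lemma}\label{lem:metric}
There is a real symmetric matrix $\Pi\succ0$ such that $b_A=\Pi a_A$ for all $A\in\fp$. Also, $b_A=2\Sigma a_A$ for all $A\in\fk$.
\end{lemma}
\begin{proof}
For $A\in\fp$, equation (\ref{weak}) gives
\begin{equation}
\label{score}
\lambda_{a_A}(H)=-2\bra L_A,H\ket_\rho,\qquad H\in\cO.
\end{equation}
Taking $H=L_B$ with $B\in\fp$ yields $a_A^\rT b_B=2\bra L_A,L_B\ket_\rho$, which is symmetric in $A$ and $B$. Since $a_A$ ranges over $\mR^n$, the equality $a_B=0$ implies $b_B=0$. So $b_A=\Pi a_A$ for a symmetric matrix $\Pi$. If $a_A\ne0$, then $\lambda_{a_A}(u^\rT x)=a_A^\rT\Theta u$ is nonzero for some $u$. By (\ref{score}), $\|L_A\|_\rho>0$, and hence $\Pi\succ0$. For $A\in\fk$, we have $0=\bE(xA-A^\dagger x)=i\Theta\ell_A+2i\Sigma a_A$.
\end{proof}

The aim is to find enough elements of $\fp$ without a quadratic part. One cannot expect all of them to be of this kind: for example, $N\in\fp$ in the vacuum state. The first step excludes hyperbolic elements. It rests on the incompatibility of a half-line support with exponential moments of a conjugate variable.

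\begin{lemma}\label{lem:hyp}
For every $A\in\fg$, the spectrum of $X_A$ is purely imaginary.
\end{lemma}

The second step shows that the elliptic parts annihilate the state. This is where the positivity of $\rho$ is decisive.

\begin{lemma}\label{lem:ell}
The set $\fu:=\{A\in\fg:X_A\text{ is nilpotent}\}$ is an ideal, and $\fg/\fu$ is a compact Lie algebra. Every element of $\fp$ is a sum $B+M$, where $M\in\fp\cap\fu$ and $B\in\fj$, the matrix $X_B$ is semisimple, and $a_B$ belongs to its range.
\end{lemma}

The elliptic parts can then be discarded without losing any direction.

\begin{lemma}\label{lem:trans}
The map $A\mapsto a_A$ takes $\fp\cap\fu$ onto $\mR^n$.
\end{lemma}

The last step is algebraic. It is a version, with two inner products, of the flatness of homogeneous Hessian structures with a nilpotent symmetry group; see \cite{S} for that theory. In its statement, $b_A$ is a covector and $X_A^\rT$ is the dual map.

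\begin{lemma}\label{lem:nil}
Suppose a real Lie algebra is the sum, not necessarily direct, of subspaces $\fp_0$ and $\fk_0$ satisfying (\ref{graded}). Let $V$ be a finite-dimensional real space with two inner products. Suppose $X_A\in{\rm End}\,V$, $a_A\in V$ and $b_A\in V^*$ depend linearly on $A$ and satisfy (\ref{cocycle}), all $X_A$ are nilpotent, $a(\fp_0)=V$, and
$$
b_A=\bra a_A,\cdot\ket_1\ \text{ for }A\in\fp_0,\qquad
b_A=\bra a_A,\cdot\ket_2\ \text{ for }A\in\fk_0 .
$$
Then $X_A=0$ for all $A\in\fp_0$.
\end{lemma}

Lemmas~\ref{lem:hyp}--\ref{lem:nil} are proved in Appendices~\ref{app:hyp}--\ref{app:nil}, respectively.

\begin{proof}[Proof of (f)$\Rightarrow$(a)]
By Lemmas~\ref{lem:metric}, \ref{lem:ell} and \ref{lem:trans}, Lemma~\ref{lem:nil} applies to $\fp_0=\fp\cap\fu$ and $\fk_0=\fk\cap\fu$. Hence, for every $\gamma\in\mR^n$, there is $A\in\fp$ with $a_A=\gamma$ and $R_A=0$. Taking $H=1$ in (\ref{score}) shows that $L_A=\ell^\rT x$, where $\ell=-\Theta^{-1}\Pi\gamma$. Taking the real and imaginary parts of $\re^{iu^\rT x}$ for $H$ gives
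$$
2\ell^\rT\nabla\chi(u)=\gamma^\rT\Theta u\,\chi(u).
$$
Since $\gamma\mapsto\ell$ is bijective, $\nabla\chi(u)=-Tu\,\chi(u)$ for a constant real matrix $T$. Integration along rays yields $\chi(u)=\re^{-u^\rT Tu/2}$, so $\rho$ is Gaussian.
\end{proof}

\section{Limits of the characterization}\label{sec:ex}

In this section, $x=(q,p)$, and $|k\ket$ denotes a one-mode Fock vector.

\paragraph{One direction cannot be omitted.}
The cubic phase wave function $\psi(q)=\pi^{-1/4}\re^{iq^3/3-q^2/2}$ satisfies $(p-q^2-iq)\psi=0$. Its tensor product with the vacuum of $\nu-1$ further modes is a non-Gaussian regular state with $\dim\cV(\rho)\ge n-1$. Equality holds by Theorem~\ref{th:main}.

\paragraph{Degree two cannot be raised to three.}
Suppose $(N-k)\rho=0$ for an integer $k\ge1$. The state is non-Gaussian, since it has no vacuum component. For every $G=\gamma^\rT x$, we have $(N-k)^2G\rho=G\rho$. Hence, $L:=-i[(N-k)^2,G]$, which has degree at most three, satisfies $(L+iG)\rho=0$. By (\ref{weak}), the best cubic approximation of every Hamiltonian is unbiased. For one mode, this is the Fock state example of \cite{GSP}.

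\paragraph{Positivity is needed.}
For one mode, $\delta:=p|0\ket\bra0|+|0\ket\bra0|p$ satisfies $A\delta+\delta A^\dagger=0$ for $A=\fa$ and for $A=N-1/2$. Therefore, the self-adjoint operator $\re^p\delta\re^p$, whose trace is $2\re$, satisfies the same equation for
$$
A=q-i+ip\qquad\text{and}\qquad A=((q-i)^2+p^2)/2-1 .
$$
The vectors $a_A$ are $(0,1)$ and $(-1,0)$. Thus, (\ref{SLD}) can be solved in all directions for a non-Gaussian self-adjoint operator of unit trace with a Schwartz kernel.

\medskip
The last example shows that tests of bounded degree do not even force the third cumulants to vanish.

\begin{proposition}
For every $d$, there is a regular one-mode state in which $p$ has a nonzero third central moment and the bias (\ref{bias}) vanishes for all polynomial Hamiltonians of degree at most $d$.
\end{proposition}
\begin{proof}
We may assume that $d\ge2$ is even. For $s\in\mR$, let $P_s:=\re^{-s^2}\re^{is\fa^\dagger}|0\ket\bra0|\re^{-is\fa}$ be the coherent state of amplitude $is$. Put $\rho:=\int P_s\,m(\rd s)$ for a finitely supported probability measure $m$. We do not centre this state, since (\ref{weak}) holds regardless of the mean. The equality $\fa\rho+\rho\fa^\dagger=0$ gives $(0,1)\in\cV(\rho)$.

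For $\eps\in\mR$, the operator $A:=\eps N+i\fa^\dagger+3i\fa/2$ has $a_A=(5/\sqrt8,0)$, and differentiation gives
$$
AP_s+P_sA^\dagger=\big((1+\eps s)\d_s-s+2\eps s^2\big)P_s .
$$
If $H$ has degree at most $d$, then so does the polynomial $s\mapsto\Tr(P_sH)$. Hence, $\Tr((A\rho+\rho A^\dagger)H)=0$ for all such $H$, provided the moments of $m$ satisfy
\begin{equation}
\label{mom}
km_{k-1}+\eps km_k-m_{k+1}+2\eps m_{k+2}=0,\qquad 0\le k\le d .
\end{equation}
In that case, (\ref{weak}) applied to $H-H_\diamond$ shows that the remaining component of the bias is zero.

Fix $m_0=1$ and $m_{d+2}=(d+1)!!$. At $\eps=0$, the linear system (\ref{mom}) for $m_1,\dots,m_{d+1}$ is nonsingular and yields the standard normal moments. For small $\eps$, its solution therefore has a positive definite Hankel matrix and is the moment sequence of a finitely supported probability measure. Up to $O(\eps^2)$, we find $m_1=2\eps$, $m_2=1$ and $m_3=12\eps$. The third cumulant of $m$ is $6\eps+O(\eps^2)$, and that of $p$ is $2^{3/2}$ times as large.
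\end{proof}

\section{Conclusion}\label{sec:conc}

For finitely many modes and states with finite moments, the Gaussian reference states of \cite{VP} are the only ones in which quadratic approximation is unbiased for all Hamiltonians. They are also the only ones in which it always agrees with least squares linearization of the drift. The worst squared bias per unit of mean square error equals the part of the quantum Fisher information that quadratic observables miss. The characterization is qualitative: we have not bounded the distance to the Gaussian states in terms of this gap, nor treated states with only finitely many moments.

\appendix
\section*{Appendices}
\numberwithin{equation}{section}

We use the following standard facts \cite{F}. Quadratic Hamiltonians generate unitary groups that preserve $\cS$. Linear symplectic changes of the canonical variables are implemented by such unitaries. These unitaries, and the operators $\re^{\zeta^\rT x}$ with $\zeta\in\mC^n$, preserve the span $\cG$ of the Gaussian wave functions. On $\cG$, and on polynomial multiples of its elements,
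\begin{equation}
\label{shift}
\re^{\zeta^\rT x}\,x\,\re^{-\zeta^\rT x}=x-i\Theta\zeta .
\end{equation}

\section{Proof of Lemma~\ref{lem:hyp}}\label{app:hyp}

\paragraph{Exponential moments.}
Regard $\rho$ as a vector in the Hilbert--Schmidt space, identified with $L^2(\mR^{2\nu})$. For $y=(y_+,y_-)\in\mR^n\times\mR^n$, the operators $\eta(y):\delta\mapsto(y_+^\rT x)\delta+\delta(y_-^\rT x)$ are the canonical observables of this space, with
$$
[\eta(y),\eta(y')]=i\omega(y,y'),\qquad \omega(y,y'):=y_+^\rT\Theta y'_+-y_-^\rT\Theta y'_- .
$$
Let $\cD$ be the set of $y$ for which the form
$$
(f,g)\mapsto\bra\re^{y_+^\rT x}f\mid\rho\,\re^{y_-^\rT x}g\ket,\qquad f,g\in\cG,
$$
is represented by a Hilbert--Schmidt operator $\rho_y$. Clearly, $0\in\cD$.

If $y\in\cD$, then $\rho$ is in the domain of $\re^{\eta(y)}$ and $\rho_y=\re^{\eta(y)}\rho$. Indeed, change the canonical variables on each side so that $y_\pm^\rT x=s_\pm q_1$. Then $\re^{s_+q_1+s_-q_1'}\rho(q,q')-\rho_y(q,q')$ has zero integral against every function $\re^{-|q|^2-|q'|^2+ik^\rT q+ik'^\rT q'}$, and so vanishes.

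\paragraph{Invariance of $\cD$.}
Write $A\in\fg$ as $K+P$, with $K\in[\fp,\fp]_*$ and $P\in\fp$. Then $B:=K-P$ satisfies $A\rho=\rho B^\dagger$. Consider the affine flow
\begin{equation}
\label{flow}
\dot y=(a_A,a_B)+Zy,\qquad Z:={\rm diag}(X_A,X_B).
\end{equation}
By (\ref{shift}),
$$
\re^{-y_+^\rT x}A^\dagger\re^{y_+^\rT x}=L_A-i(a_A+X_Ay_+)^\rT x+c,
\qquad \Im c=b_A^\rT y_+-\Im c_A ,
$$
where $c$ is a scalar. Also, the derivative of $\re^{y_+(t)^\rT x}$ is this operator multiplied on the right by $\dot y_+^\rT x$ plus an imaginary scalar. Hence, for $f\in\cG$, the curve $f_t:=\re^{y_+(t)^\rT x}\re^{itL_A}f$, which is smooth in $\cS$, satisfies
$$
\dot f_t=(iA^\dagger+\kappa(t))f_t,\qquad \Re\kappa(t)=b_A^\rT y_+(t)-\Im c_A ,
$$
with a scalar $\kappa(t)$ independent of $f$. Define $g_t$ similarly from $B$ and $y_-$. In the derivative of $\bra f_t\mid\rho g_t\ket$, the operator terms cancel because $A\rho=\rho B^\dagger$. It follows that (\ref{flow}) preserves $\cD$, that $\rho_{y(t)}$ is a scalar multiple of $\re^{itL_A}\rho_{y(0)}\re^{-itL_B}$, and that the Hilbert--Schmidt norm satisfies
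\begin{equation}
\label{norm}
\frac{\rd}{\rd t}\ln\|\rho_{y(t)}\|=b_A^\rT y_+(t)+b_B^\rT y_-(t)-\Im(c_A+c_B).
\end{equation}

Let $E$ be the linear span of $\cD$. Differentiating (\ref{flow}) at $t=0$ shows that $(a_A,a_B)\in E$ and $ZE\subset E$. Taking $A=P\in\fp$ and using (f), we find that $E$ contains $(u,-u)$ for every $u\in\mR^n$, and hence also $(X_Pu,X_Pu)$. Thus, $E\supset W\times W$, where $W$ is the sum of the ranges of $X_P$, $P\in\fp$. The space $W$ contains the range of $X_A$ for every $A\in\fg$. Consequently, $E$ contains the range of every $Z$ in (\ref{flow}).

\paragraph{A half-line support.}
Suppose some $X_A$ has an eigenvalue off the imaginary axis. Since $Z$ is Hamiltonian for $\omega$, its unstable and stable subspaces $E_{\rm u}$, $E_{\rm s}$ are nonzero and are in duality under $\omega$. Both lie in the range of $Z$, and hence in $E$.

As $\cD$ contains $0$ and spans $E$, the $E_{\rm u}$-components of its points are not all equal. Choose $y(0)\in\cD$ whose $E_{\rm u}$-component is not the equilibrium of the flow induced on $E_{\rm u}$. The component $y_{\rm u}(t)$ then grows exponentially as $t\to+\infty$, while the other spectral components grow at most polynomially. Moreover, $\int_0^ty_{\rm u}=Z^{-1}y_{\rm u}(t)+O(t)$. By (\ref{norm}), there is a constant $C$ such that $\|\rho_{y(t)}\|\le\re^{C|y(t)|}$ for all large $t$.

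Let $\mu_v$ be the spectral measure of $\eta(v)$ in the vector $\rho$, and put $v(t):=y(t)/|y(t)|$. Markov's inequality gives
$$
\mu_{v(t)}((C+1,\infty))\le\re^{-2(C+1)|y(t)|}\|\rho_{y(t)}\|^2\longrightarrow0 .
$$
Along a subsequence, $v(t)$ tends to a unit vector $v\in E_{\rm u}$. Strong continuity of the Weyl operators implies weak convergence of the measures. Therefore, $\mu_v((C+1,\infty))=0$.

Since $E_{\rm s}\subset E$, there is $y\in\cD$ with $\omega(v,y)\ne0$. A symplectic change of variables in $L^2(\mR^{2\nu})$ makes $\eta(v)=q_1$ and $\eta(y)=sp_1$, with $s\ne0$. It turns $\rho$ into a Schwartz function $\Psi$ that vanishes for $q_1>C+1$ and satisfies $\re^{sp_1}\Psi\in L^2$. Integrate $\Psi$ against a test function of the other variables. The resulting function of $q_1$ extends holomorphically to a strip adjacent to the real axis and is continuous up to that axis. It vanishes on a half-line, and hence identically, by the Schwarz reflection principle. So $\rho=0$, a contradiction. \hfill$\square$

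\section{Proof of Lemma~\ref{lem:ell}}\label{app:ell}

\paragraph{Compact factors.}
A completely reducible real Lie algebra of matrices is the sum of a semisimple ideal and a centre consisting of semisimple matrices \cite[Chapter III]{J}. If all its elements have imaginary spectra, the ideal is compact. Otherwise, its Cartan decomposition would supply an element with a nonzero real eigenvalue. Such an algebra therefore generates a relatively compact group.

By Lemma~\ref{lem:hyp}, this applies to the action of $\fg$ on the direct sum of the composition factors of $\mR^n$. The kernel of this action is exactly $\fu$, since a nilpotent antisymmetric matrix is zero. Thus, $\fu$ is an ideal and $\fg/\fu$ is compact.

\paragraph{An invariant polarization.}
Let $V_0\subset\mR^n$ be maximal among the subspaces that are invariant under all $X_A$, $A\in\fg$, and isotropic for the form $u^\rT\Theta v$. Denote symplectic complements by $\perp$. By maximality, every invariant subspace of $V_0^\perp/V_0$ meets its symplectic complement trivially. The action on $V_0^\perp/V_0$ is thus completely reducible. It generates a relatively compact symplectic group, which is conjugate to a subgroup of the unitary group. Hence, in suitable canonical coordinates and with $k:=\dim V_0$, the complex space of linear forms
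$$
\Lambda:={\rm span}(q_1,\dots,q_k,\fa_{k+1}^\dagger,\dots,\fa_\nu^\dagger)
$$
is invariant under all $X_A$. Direct substitution shows that $\ell^\rT\Theta a\le0$ whenever $(\ell+ia)^\rT x\in\Lambda$. On the other hand, Lemma~\ref{lem:metric} gives
\begin{equation}
\label{sign}
\ell_A^\rT\Theta a_A=a_A^\rT\Pi a_A>0\qquad\text{if }A\in\fp,\ a_A\ne0 .
\end{equation}

Apply the Bargmann transform to the last $\nu-k$ modes. Wave functions become functions of $z\in\mR^k\times\mC^{\nu-k}$, holomorphic in the complex variables. The listed basis of $\Lambda$ acts by multiplication by the $z_j$. The operators $ip_j$ for $j\le k$, and $\fa_j$ for $j>k$, act as $\d_{z_j}$.

If $A\in\fq$ and $X_A$ preserves $\Lambda$, then $A$ contains no second derivatives, since these would produce derivatives in $[A,z_j]$. So $A$ is a first-order differential operator with polynomial coefficients. The value $v_A\in\mC^\nu$ of its vector field at $z=0$ is the class of $(\ell_A+ia_A)^\rT x$ modulo $\Lambda$. Choose $A_1,\dots,A_n\in\fp$ whose vectors $a_{A_j}$ form a basis of $\mR^n$. By (\ref{sign}), the $v_{A_j}$ form a basis of $\mC^\nu$ over $\mR$.

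\paragraph{A uniqueness property.}
Put $D_A\delta:=A\delta+\delta A^\dagger$. We claim that, if $B\in\fq$, the matrix $X_B$ preserves $\Lambda$, and $[B,\fp]_*\subset\fk$, then
\begin{equation}
\label{eigen}
D_B\rho=r\rho\qquad\text{for some }r\in\mR .
\end{equation}
Represent $|f\ket\bra g|$ by the kernel $f(z)\overline{g(\bar w)}$. Then $\rho$ has a smooth kernel on $(\mR^k\times\mC^{\nu-k})^2$, holomorphic in the complex variables. The operator $D_A$ is the sum of $A$ acting in $z$ and its coefficientwise conjugate acting in $w$.

The vector fields of the $D_{A_j}$ at the origin are $(v_{A_j},\overline{v_{A_j}})$, which form a complex basis of $\mC^{2\nu}$. Their determinant is therefore a nonzero polynomial, and Cramer's rule gives
$$
D_B=\sum_{j=1}^nr_jD_{A_j}+r
$$
with rational functions $r_j,r$ of $(z,w)$. As $D_{A_j}\rho=0$, we have $D_B\rho=r\rho$ wherever the determinant is nonzero. Furthermore, $K_j:=[A_j,B]_*\in\fk$, so that
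$$
D_{A_j}D_B\rho=[D_{A_j},D_B]\rho=-i(K_j\rho-\rho K_j^\dagger)=0 .
$$
Hence, the vector fields of all the $D_{A_j}$ annihilate $r$ on a nonempty open set where the kernel of $\rho$ is nonzero. Such a set is Zariski dense in $\mC^{2\nu}$, so $r$ is constant. By continuity, (\ref{eigen}) holds everywhere, and $r$ is real because $\rho$ and $D_B\rho$ are self-adjoint.

\paragraph{Jordan decomposition.}
Let $A\in\fp$. The semisimple part of $X_A$ is Hamiltonian, and so equals $X_{\rm s}=-R_{\rm s}\Theta$ for a real symmetric $R_{\rm s}$. Write
$$
\ell_A+ia_A=X_Ay+u_0,\qquad y,u_0\in\mC^n,\qquad X_{\rm s}u_0=0 .
$$
The substitution $\tau:x\mapsto x-\Theta y$ is an automorphism of $\fq$, and $A=\tau(x^\rT R_Ax/2+u_0^\rT x+c)$ for some $c\in\mC$. Put
$$
L:=x^\rT R_{\rm s}x/2,\qquad B:=\tau(L).
$$
Then $B$ commutes with $A$, the operator $\ad B$ is semisimple on $\fq$, and $\ad(A-B)$ is nilpotent. Thus, $\ad B$ is the semisimple part of $\ad A$.

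The semisimple part of a real operator is an \emph{odd} real polynomial in that operator. To see this, take a Hermite interpolation polynomial equal to $\lambda$ to sufficiently high order at each point $\lambda$ of the spectrum and of its negative, and pass to its odd real part. By (\ref{graded}), it follows that $[B,\fp]_*\subset\fk$. Also, $X_B=X_{\rm s}$ is a polynomial in $X_A$ and preserves $\Lambda$. So (\ref{eigen}) applies, and after subtracting $r/2$ from both $L$ and $B$, we have $B\in\fp$. Then $M:=A-B\in\fp\cap\fu$, and $a_B=X_B\Im y$.

\paragraph{Positivity.}
It remains to prove that $B\rho=0$. The matrix $X_{\rm s}$ is semisimple with imaginary spectrum. In suitable canonical coordinates, $L$ is therefore a real combination of number operators plus a constant. It has eigenfunctions $h_m$, with real eigenvalues $\lambda_m$, that span the polynomial multiples of a Gaussian wave function.

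By (\ref{shift}), $B=\re^{\zeta^\rT x}L\re^{-\zeta^\rT x}$ with $\zeta=-iy$. The Schwartz functions $f_m:=\re^{-\bar\zeta^\rT x}h_m$ satisfy $B^\dagger f_m=\lambda_mf_m$. They span the polynomial multiples of another Gaussian wave function, and so are total in $L^2(\mR^\nu)$. Now,
$$
0=\bra f_m\mid(B\rho+\rho B^\dagger)f_m\ket=2\lambda_m\bra f_m\mid\rho f_m\ket .
$$
Since $\rho\succcurlyeq0$, this implies $\rho B^\dagger f_m=\lambda_m\rho f_m=0$ for all $m$. The operator $B\rho$ is bounded, and hence is zero. \hfill$\square$

\section{Proof of Lemma~\ref{lem:trans}}\label{app:trans}

By (\ref{cocycle}), the matrices
$$
\widetilde A:=\begin{bmatrix}X_A&a_A\\0&0\end{bmatrix},\qquad A\in\fg,
$$
form a representation of $\fg$. They describe the affine vector fields $w_A(y):=a_A+X_Ay$ on $\mR^n$. The elements of $\fu$ generate a unipotent algebraic group $U$ of affine transformations. We first show that $U$ is transitive.

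Let $\cP_d$ be the space of real $U$-invariant polynomials of degree at most $d$. The compact algebra $\fg/\fu$ acts on $\cP_d$ and is the sum of a compact semisimple ideal and a centre. Since $\fg=\fp+[\fp,\fp]_*$, the centre is spanned by the central components of the elements $B$ in Lemma~\ref{lem:ell}.

Each such $w_B$ has a zero, about which it is linear with a semisimple matrix of imaginary spectrum. Therefore, $B$ acts on $\cP_d$ semisimply with imaginary spectrum. The same is true of its component in the compact semisimple ideal, which commutes with it, and hence of its central component. It follows that $\fg$ generates a relatively compact group on $\cP_d$ and preserves an inner product there.

The sum of squares of an orthonormal basis of $\cP_d$ is annihilated by all $w_A$. By (f), these fields span $\mR^n$ near the origin, so the sum is constant. The basis polynomials are thus bounded, and hence constant. We conclude that $U$ has no nonconstant polynomial invariants.

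We now use three classical facts about a complex unipotent group acting on an affine space \cite{PV}. Its rational invariants separate generic orbits, they are quotients of polynomial invariants, and all its orbits are closed. By the first two, the complexification of $U$ has a dense orbit. By the third, it is transitive on $\mC^n$. Thus, the fields $w_M$, $M\in\fu$, span $\mR^n$ at every real point. All $U$-orbits in $\mR^n$ are open, and so $U$ is transitive.

Take $B\in\fj$ as in Lemma~\ref{lem:ell}, and choose $g=\re^{\widetilde M_1}\cdots\re^{\widetilde M_k}\in U$, with $M_j\in\fu$, that maps a zero of $w_B$ to the origin. The element
$$
B':=\re^{\ad M_1}\cdots\re^{\ad M_k}B
$$
satisfies $\widetilde{B'}=g\widetilde Bg^{-1}$, and hence $a_{B'}=0$. Since $\fj$ and $\fu$ are ideals, $B-B'\in\fj\cap\fu\subset\fp\cap\fu$. Therefore, $a_B=a_{B-B'}\in a(\fp\cap\fu)$. The decomposition in Lemma~\ref{lem:ell} now gives $a(\fp\cap\fu)=a(\fp)=\mR^n$. \hfill$\square$

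\section{Proof of Lemma~\ref{lem:nil}}\label{app:nil}

We use induction on $\dim V$, the case $V=0$ being trivial. By Engel's theorem, there is a nonzero $u\in V$ annihilated by all $X_A$. In view of (\ref{cocycle}),
\begin{equation}
\label{bu}
b_K(u)=0\qquad\text{for every bracket }K .
\end{equation}
Let $\fp'$ and $\fk'$ be the subspaces of $\fp_0$ and $\fk_0$ defined by $b_A(u)=0$. By (\ref{bu}), they satisfy (\ref{graded}). The set $a(\fp')$ is the orthogonal complement of $u$ for the first inner product. The maps $X$, $a$, $b$, restricted to $\fp'+\fk'$, descend to $V/\mR u$ and satisfy all the hypotheses there, with the two quotient inner products. By induction,
\begin{equation}
\label{range}
X_BV\subset\mR u,\qquad B\in\fp'.
\end{equation}

Fix $A\in\fp_0$ with $a_A=u$, and write $X:=X_A$. Take any $B\in\fp'$, and put $Y:=X_B$ and $v:=a_B$. By (\ref{range}), $XY=0$. Hence, $K:=[A,B]_*\in\fk_0$ satisfies
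$$
X_K=-YX,\qquad a_K=Xv .
$$
The element $[B,K]_*\in\fp_0$ has the $a$-vector $2YXv$. This vector is a multiple of $u$ by (\ref{range}) and is orthogonal to $u$ by (\ref{bu}). Thus, $X_Kv=-YXv=0$.

Next, $[A,K]_*\in\fp_0$ has the $a$-vector $X^2v$. Evaluating its covector $b$ at $v$ in two ways gives
\begin{equation}
\label{key}
\bra X^2v,v\ket_1=b_A(X_Kv)-b_K(Xv)=-\bra Xv,Xv\ket_2 .
\end{equation}
The outer sides of (\ref{key}) are equal for every $v$ orthogonal to $u$ in the first inner product, and both vanish for $v\in\mR u$. Summation over an orthonormal basis $(v_j)$ containing a multiple of $u$ yields
$$
0=\Tr X^2=-\sum_j\bra Xv_j,Xv_j\ket_2 ,
$$
so that $X=0$. Now $a_K=0$, and hence $b_K=0$. By (\ref{cocycle}), this reads $\bra u,Y\,\cdot\,\ket_1=0$, which together with (\ref{range}) gives $Y=0$. Since $\fp_0=\fp'+\mR A$, the proof is complete. \hfill$\square$

\begin{thebibliography}{99}\small
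\bibitem{B} R. C. Booton, Nonlinear control systems with random inputs, \emph{IRE Trans. Circuit Theory}, vol. 1, 1954, pp. 9--18.
\bibitem{C} T. K. Caughey, Equivalent linearization techniques, \emph{J. Acoust. Soc. Am.}, vol. 35, 1963, pp. 1706--1711.
\bibitem{F} G. B. Folland, \emph{Harmonic Analysis in Phase Space}, Princeton University Press, 1989.
\bibitem{GR} E. Gandar, J. Rubio, Closed-form Bayesian quantum estimation of Gaussian states, arXiv:2605.16978, 2026.
\bibitem{GSP} M. Gessner, A. Smerzi, L. Pezz\`e, Metrological nonlinear squeezing parameter, \emph{Phys. Rev. Lett.}, vol. 122, 2019, 090503; arXiv:1811.12443.
\bibitem{H} A. S. Holevo, \emph{Probabilistic and Statistical Aspects of Quantum Theory}, North-Holland, 1982.
\bibitem{J} N. Jacobson, \emph{Lie Algebras}, Interscience, 1962.
\bibitem{MR} \emph{Metrological rank of non-Gaussian quantum states}, preprint, arXiv:2612.26613, 2026.
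\bibitem{M} A. Monras, Phase space formalism for quantum estimation of Gaussian states, arXiv:1303.3682, 2013.
\bibitem{PV} V. L. Popov, E. B. Vinberg, Invariant theory, in \emph{Algebraic Geometry IV}, Encyclopaedia of Mathematical Sciences, vol. 55, Springer, 1994.
\bibitem{S} H. Shima, \emph{The Geometry of Hessian Structures}, World Scientific, 2007.
\bibitem{VP} I. G. Vladimirov, I. R. Petersen, Gaussian stochastic linearization for open quantum systems using quadratic approximation of Hamiltonians, arXiv:1202.0946, 2012.
\bibitem{ZEZ} X. Zhang, I. Elishakoff, R. Zhang, A stochastic linearization technique based on minimum mean square deviation of potential energies, in \emph{Stochastic Structural Dynamics 1}, Springer, 1991, pp. 327--338.
\end{thebibliography}

\end{document}
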